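# The Price of Packet Drops: A Sharp Factor 1 + 1/(2k) in Freshness for Poisson Updates with Known Transfer Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A source sends status updates over $k$ channels and has no storage, so some packets must be dropped. We ask how much freshness this costs. The benchmark is the lossless system with infinitely many channels, which no use of storage, resumption or foresight can beat. We assume that each packet has its own transfer time, which the source learns when the packet arrives.

For Poisson arrivals and IID transfer times, with any rate and any distribution, we give a drop policy with one tuned parameter whose average age of information is at most $1+1/(2k)$ times that of the lossless system. For every $k$ this factor is the best possible, even for systems with storage and foresight. With one channel the policy has no parameter: it drops whichever packet would finish later. Its age is then stochastically smaller than $1+U$ times the lossless age, where $U$ is uniform on $[0,1]$, and this multiplier is also the best possible.

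For arbitrary sequences of arrivals and transfer times, we obtain the factors $3$ for one channel and $(k+1)/(k-1)$ for $k\ge2$ channels, over every time horizon. If transfer times are revealed only on completion, no universal finite factor exists.

## 1 Introduction

In monitoring and control applications, the destination needs a recent update rather than every update. Freshness is measured by the age of information, the time since the newest received update was generated, and by its time average (AAoI) [2]. A source can therefore discard packets, and it has to choose which ones.

In [1], Kavitha, Altman and Saha study this choice for a source with Poisson arrivals, one channel and no storage. They analyze two static schemes, which always drop the new packet (DNP) or always drop the old one (DOP). They give conditions under which one of these is optimal among policies that switch between the two. They also identify the underlying conflict: the new packet is fresher, but the old one may be closer to completion.

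That work compares drop policies with one another. It leaves open how much is lost by dropping at all, and how much could be gained from storage, more channels or knowledge of future packets. We answer this question when the source knows the transfer time of a packet on arrival, for example because it sees the packet size. This knowledge is an assumption added to the model of [1].

Several lines of work are related. With unknown transfer times, the authors of [3] compute the AAoI when the drop probability depends on the elapsed transfer time, and the authors of [4] derive optimality equations for the best causal policy. With known sizes, [5] obtains threshold properties of optimal policies on a slotted link, and [6] compares size-based disciplines, largely by simulation. The closest guarantee is in [7], where a single-server policy is shown to be within a factor 4 of the best offline schedule for arbitrary inputs. For several servers, [8] proves optimality and near-optimality results for exponential and new-better-than-used service times. The AAoI of the infinite-server queue is derived in [9].

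Our results are as follows.

- For Poisson arrivals and any IID transfer times, a drop policy on $k$ channels is within a factor $1+1/(2k)$ of the infinite-server queue (Theorem 1). No $k$-channel system has a smaller worst-case factor (Theorem 2).
- Under the same assumptions, for one channel, we obtain the exact age distribution of the policy and a sharp stochastic comparison (Theorem 3). This covers every moment and every quantile of the age.
- For arbitrary inputs, we obtain the factors $3$ for $k=1$ and $(k+1)/(k-1)$ for $k\ge2$, still against the infinite-server queue (Theorem 4).

Like DOP and DNP, our policies never consult the age at the destination. The single-channel rule itself is classical in online interval scheduling, where it maximizes the number of completed jobs [10]. Our contribution for one channel is its analysis for freshness.

Section 2 describes the system and the benchmark. Section 3 treats Poisson arrivals and Section 4 treats arbitrary arrivals. The theorems are proved in Appendix A.

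**Notation.** We write $x^+=\max\{x,0\}$. Within a renewal cycle, time is measured from the start of the cycle, and the cycle index is omitted.

## 2 System with losses, known transfer times

Packet $n$ is generated and arrives at the source at time $A_n$, where $0<A_1<A_2<\cdots$ and $A_n\to\infty$. It needs a transfer time $T_n\in[0,\infty)$. We call $A_n+T_n$ its *finish time*. The transfer time belongs to the packet, so restarting or copying the packet does not change it.

A *$k$-channel system* transfers at most $k$ packets at a time. It delivers packet $n$ once that packet has been in transfer for a total time $T_n$. It may store, interrupt and resume packets, and it may know the entire future.

A *drop policy* is a $k$-channel system without storage or foresight. It learns $T_n$ at time $A_n$ and must start or drop the packet immediately. An interrupted packet is lost.

Except in Section 4, the arrivals form a Poisson process of rate $\lambda\in(0,\infty)$. The $T_n$ are IID with distribution function $F$, independent of the arrivals. No moment of $F$ is assumed finite.

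### Age of information

Let $r_t$ be the latest generation time among the packets delivered by time $t$, with $r_t=0$ if there is none. The age and the AAoI are
$$G(t)=t-r_t,\qquad \bar a=\limsup_{H\to\infty}\frac1H\int_0^H G(t)\,dt .$$

It is convenient to look forward in time. Let $s+D(s)$ be the first time at which a packet generated after $s$ is delivered. Then $G(t)$ is the length of the set $\{s\in[0,t]:s+D(s)>t\}$, and hence
$$\int_0^H G(t)\,dt=\int_0^H\min\{D(s),H-s\}\,ds. \tag{1}$$
For $0<b<H$, the right side lies between $\int_0^{H-b}\min\{D(s),b\}\,ds$ and $\int_0^H D(s)\,ds$. Whenever we compute an AAoI below, the ergodic theorem applies to $D$ and to its truncations. Letting $H\to\infty$ and then $b\to\infty$ shows that the AAoI is almost surely the time average of $D$.

### 2.1 The system without losses

With infinitely many channels, every packet is delivered at its finish time. Denote the age and the AAoI of this system by $G_\infty$ and $\bar a_\infty$. No system delivers a packet before its finish time, so $G(t)\ge G_\infty(t)$ for every system and every $t$.

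Let $f(s)=\min\{A_n+T_n:A_n>s\}$. The number of packets that arrive and finish within a given interval of length $x$ is Poisson with mean
$$\Phi(x)=\int_0^x\Lambda(y)\,dy,\qquad\text{where } \Lambda(y):=\lambda F(y).$$
Thus $f(s)-s$ is a stationary ergodic process whose marginal $X$ satisfies
$$S(x):=P(X>x)=e^{-\Phi(x)}.$$
The same count shows that $G_\infty$ has this long-run distribution. By (1) we recover the known formula (see [9])
$$\bar a_\infty=m:=E[X]=\int_0^\infty e^{-\Phi(x)}\,dx. \tag{2}$$
The function $\Phi$ is convex and $\Phi(x)/x\to\lambda$, so all moments of $X$ are finite. We will use the nonincreasing function
$$I(y):=E[(X-y)^+],\qquad y\in\mathbb R .$$

### 2.2 Drop the later packet (DLP)

Consider one channel. A packet that finds the channel idle is started. If the channel is busy, the source compares the finish times of the old and new packets and drops the one that would finish later. In a tie it drops the new one. We call this scheme DLP.

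## 3 Controlled drops: Poisson arrivals

With several channels, the source must also keep the transfers spread out in time. We extend DLP so that it does this and retains a renewal structure.

### 3.1 Renewal cycles

For $k\ge2$, fix $c>0$ and put $\tau=c/(k-1)$. For $k=1$, put $c=\tau=0$. The policy $\mathrm{DLP}_k$ divides time into consecutive cycles as follows.

1. The first packet of a cycle is started on a free channel and becomes the *candidate*.
2. A later packet of the same cycle replaces the candidate if it has an earlier finish time. Otherwise it is dropped.
3. The cycle ends at the first time $t$ at which it has lasted at least $\tau$ and there is a candidate with finish time at most $t+c$. This candidate is the *winner*. If it is still in transfer, it keeps its channel until delivery.

The delivered packets are exactly the winners. For $k=1$ the policy is DLP.

The policy uses at most $k$ channels. Indeed, cycle ends are at least $\tau$ apart, and each winner is delivered within $c=(k-1)\tau$ of the end of its cycle. So only the last $k-1$ winners can still be in transfer, and one more channel serves the candidate.

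### 3.2 Analysis

Cycle ends are stopping times of the marked Poisson process, so the cycles are IID. A cycle has length
$$W=\max\{\tau,Z\},\qquad Z:=\min_n\{A_n+(T_n-c)^+\},$$
where the minimum is over packets arriving after the start of the cycle. Counting Poisson points gives
$$P(Z>z)=e^{-\Psi(z)},\qquad \Psi(z):=\int\big(z-(y-c)^+\big)^+\Lambda(dy)=\Phi(c+z)-\Phi(c). \tag{3}$$
Define
$$q:=S(c),\qquad \mu:=E[Z]=\frac{I(c)}{q},\qquad \mathcal E:=\int_0^\infty\Psi(z)e^{-\Psi(z)}dz,\qquad w:=E[(\tau-Z)^+].$$
The quantity $\mathcal E$ is the cumulative residual entropy of $Z$ [11].

Let $\sigma$ and $B$ be the arrival time and the finish time of the winner. The packet with the earliest finish time among those arriving after $W$ wins its own cycle. It is therefore delivered at $f(W)=W+X'$, where $X'$ is distributed as $X$ and is independent of the present cycle. Hence
$$s+D(s)=\begin{cases}\min\{B,\,W+X'\},&0\le s<\sigma,\\ W+X',&\sigma\le s<W.\end{cases}$$
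Integration gives
$$\int_0^W D(s)\,ds=\frac{W^2}{2}+WX'-\sigma\,(W+X'-B)^+ .$$
These integrals form a stationary ergodic sequence over the cycles. By (1), almost surely,
$$\bar a=m+\frac{\frac12E[W^2]-E[\sigma I(B-W)]}{E[W]}. \tag{4}$$

We bound the last expectation by looking at the cycle at time $Z$. The packet that attains the minimum defining $Z$ is almost surely unique, and it finishes by $Z+c$. Every other packet that has arrived in the cycle by time $Z$ finishes after $Z+c$. So this packet is the candidate at time $Z$. Let $\sigma_0$ and $B_0$ be its arrival and finish times. Later replacements increase the arrival time and decrease the finish time, and $W\ge Z$. Therefore
$$\sigma I(B-W)\ge\sigma_0 I(B_0-Z). \tag{5}$$

We now use the Mecke formula [12]: for a Poisson process $\eta$ with intensity $\nu$ and $h\ge0$,
$$E\sum_{p\in\eta}h(p,\eta\setminus\{p\})=\int E[h(p,\eta)]\,\nu(dp).$$
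A packet added at time $a$ with transfer time $y$ attains the minimum with probability $e^{-\Psi(a+(y-c)^+)}$. In that case $B_0-Z=\min\{y,c\}$. Thus
$$E[\sigma_0I(B_0-Z)]=\int\!\!\int_0^\infty a\,I(\min\{y,c\})\,e^{-\Psi(a+(y-c)^+)}\,da\,\Lambda(dy).$$
Write $I(\min\{y,c\})=I(c)+1_{\{y<c\}}\int_y^cS(x)\,dx$. After substituting $z=a+(y-c)^+$ and using (3), the first term contributes $I(c)\mathcal E=q\mu\mathcal E$. The second term contributes
$$\frac{E[Z^2]}2\int_0^c\Lambda(x)S(x)\,dx=\frac{E[Z^2]}2(1-q).$$
Hence
$$E[\sigma_0I(B_0-Z)]=q\mu\mathcal E+\tfrac12(1-q)E[Z^2]. \tag{6}$$

Finally, $E[W]=\mu+w$ and $W^2\le Z^2+2\tau(\tau-Z)^+$. Combining these with (4)–(6),
$$\bar a\le m+\frac{\frac12qE[Z^2]-q\mu\mathcal E+\tau w}{\mu+w}, \tag{7}$$
with equality when $\tau=0$.

### 3.3 Choice of $c$

On $[0,\infty)$ the function $I$ decreases continuously and strictly from $m$ to $0$. We choose $c$ as the solution of
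$$E[(X-c)^+]=\frac{E[X]}{k}. \tag{8}$$
For $k=1$ this gives $c=0$, as required. Our main result is the following.

**Theorem 1.** *Let the arrivals be Poisson, and let the transfer times be IID and known on arrival. For every $\lambda$, every $F$ and every $k\ge1$, the drop policy $\mathrm{DLP}_k$ with $c$ given by (8) satisfies, almost surely,*
$$\bar a\le\Big(1+\frac1{2k}\Big)\bar a_\infty. \qquad\blacksquare$$

Thus storage, resumption, foresight and unlimited channels can together remove at most a fraction $1/(2k+1)$ of the AAoI of this policy. The factor cannot be improved.

**Theorem 2.** *If $T_n\equiv1$, then $\bar a_\infty=1+1/\lambda$, while every $k$-channel system has $\bar a\ge1+1/(2k)$. Consequently, for Poisson arrivals and IID transfer times known on arrival,*
$$\sup_{\lambda,F}\ \inf\ \frac{\bar a}{\bar a_\infty}=1+\frac1{2k},$$
*whether the infimum is over drop policies on $k$ channels or over all $k$-channel systems.* $\blacksquare$

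Sharpness here refers to the lossless benchmark. We do not claim that $\mathrm{DLP}_k$ is exactly optimal for each $F$.

### 3.4 One channel: distribution of the age

For $k=1$ we have $Z=X$, $\Psi=\Phi$ and $q=1$. Equality in (7) gives
$$\bar a_{DLP}=m+\frac{E[X^2]}{2m}-\int_0^\infty\Phi(x)e^{-\Phi(x)}dx. \tag{9}$$
In this case the comparison extends to the whole distribution. Let $G_*$ have the long-run distribution of the age under DLP. Let $M(y)=I(y)/S(y)$ be the mean residual life of $X$.

**Theorem 3.** *Under the assumptions of Theorem 1, for $x>0$,*
$$P(G_*>x)=\frac1m\Big(S(x)M(x)-\int_0^xS(y)S(x-y)M'(y)\,dy\Big). \tag{10}$$
*Moreover, if $U$ is uniform on $[0,1]$ and independent of $X$, then*
$$P(G_*>x)\le P\big((1+U)X>x\big). \tag{11}$$
*If a nonnegative independent multiplier $V$ with a fixed distribution can replace $1+U$ in (11) for all $\lambda$ and $F$, using any single-channel systems, then $V$ is stochastically at least $1+U$.* $\blacksquare$

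For example, $E[G_*^r]\le\frac{2^{r+1}-1}{r+1}E[X^r]$ for every $r>0$. One rule, which needs neither $\lambda$ nor $F$, achieves all these bounds at once.

### 3.5 What the source needs to know

**Unknown transfer times.** Let $T_n$ be exponential with mean one. Then $\Phi(x)=\lambda(x-1+e^{-x})$, and (2) gives $\bar a_\infty\sim\sqrt{\pi/(2\lambda)}$ as $\lambda\to\infty$. By Theorem 1, the AAoI of DLP also tends to zero.

Now suppose that transfer times are revealed only on completion. Then deliveries have intensity at most $k$, so there are at most $(k+o(1))H$ of them by time $H$, almost surely. An interval of length $\ell$ without deliveries contributes at least $\ell^2/2$ to $\int G$. The Cauchy–Schwarz inequality gives $\bar a\ge1/(2k)$ for every $\lambda$. Hence $\bar a/\bar a_\infty$ is unbounded for every fixed $k$, and some advance knowledge is necessary in Theorem 1.

**Estimated transfer times.** Approximate knowledge is enough. Suppose that the source sees estimates with $T_n\le\hat T_n\le\beta T_n$, where $\beta\ge1$ and the pairs $(T_n,\hat T_n)$ are IID and independent of the arrivals. Run $\mathrm{DLP}_k$ as if the estimates were the transfer times. Actual deliveries can only be earlier than planned. Also
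$$\hat\Phi(x):=\lambda E[(x-\hat T_1)^+]\ge\beta\Phi(x/\beta)\ge\Phi(x/\beta).$$
By (2) and Theorem 1, $\bar a\le\beta\,(1+1/(2k))\,\bar a_\infty$.

## 4 Controlled drops: arbitrary arrivals

We now remove all probabilistic assumptions. The sequence $(A_n,T_n)$ is arbitrary, and $T_n$ is still known at time $A_n$. For one channel we keep DLP.

For $k\ge2$, put $\varepsilon=1/(k-1)$ and use the following *deadline policy*. Each packet in transfer carries a deadline, which is no earlier than its finish time. Suppose a packet arrives at time $a$, with transfer time $T$ and finish time $b=a+T$.

1. If some packet in transfer arrived at or after $a-\varepsilon T$ and has a deadline of at most $b+\varepsilon T$, drop the new packet.
2. Otherwise, drop all packets in transfer whose deadlines are at least $b$, and start the new packet. Its deadline is the minimum of $b+\varepsilon T$ and the deadlines of the packets just dropped.

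**Theorem 4.** *For every input sequence with transfer times known on arrival, and every $H>0$, the following hold.*

*a) DLP satisfies $\int_0^HG(t)\,dt\le3\int_0^HG_\infty(t)\,dt$.*

*b) For $k\ge2$, the deadline policy uses at most $k$ channels. For every nondecreasing $p:[0,\infty)\to[0,\infty)$ it satisfies*
$$\int_0^Hp\big(G(t)\big)\,dt\le\int_0^Hp\Big(\frac{k+1}{k-1}\,G_\infty(t)\Big)dt. \qquad\blacksquare$$

By Theorem 2, the excess of order $1/k$ in part b) is unavoidable, although we do not claim that its constant is sharp.

The factor 3 is exact for DLP. For small $\delta>0$ and each integer $j\ge0$, let one packet arrive at $j+\delta$ with transfer time $1-2\delta$, and another at $j+1-2\delta$ with transfer time $2\delta$. DLP drops every short packet. As $\delta\to0$, its AAoI tends to $3/2$, while $\bar a_\infty\to1/2$. So Theorem 1 does not extend to arbitrary inputs.

## 5 Conclusions

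When transfer times are known on arrival, dropping packets costs little freshness. For Poisson arrivals and IID transfer times, the worst-case price of having $k$ channels instead of infinitely many is exactly $1+1/(2k)$. A policy without storage or foresight achieves it. With one channel, comparing two finish times is enough to obtain the best possible multiplier for the entire age distribution. For arbitrary inputs the worst-case excess is still of order $1/k$.

Two questions remain open. The first is whether, for Poisson arrivals and $k\ge2$, the stochastic bound (11) can be achieved with the multiplier $1+U/k$. The second is whether the factor $1+1/(2k)$ can be achieved for all renewal arrival processes.

## References

[1] V. Kavitha, E. Altman and I. Saha. Controlling packet drops to improve freshness of information. arXiv:1807.09325, 2018.

[2] S. Kaul, R. Yates and M. Gruteser. Real-time status: How often should one update? *IEEE INFOCOM*, 2012.

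[3] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu and R. D. Yates. Elapsed-service-time-aware preemption for age of information minimization. arXiv:2611.07151, 2026.

[4] A. Li, Y. İnce and E. Uysal. Optimal preemption: Guaranteeing information freshness in mean age and beyond. arXiv:2611.26378, 2026.

[5] B. Wang, S. Feng and J. Yang. When to preempt? Age of information minimization under link capacity constraint. *Journal of Communications and Networks*, 21(3):220–232, 2019.

[6] Z. Liu, L. Huang, B. Li and B. Ji. Anti-aging scheduling in single-server queues: A systematic and comparative study. *Journal of Communications and Networks*, 2021.

[7] K. Saurav and R. Vaze. Online age-of-information scheduling. arXiv preprint, 2023.

[8] A. M. Bedewy, Y. Sun and N. B. Shroff. Minimizing the age of information through queues. *IEEE Transactions on Information Theory*, 2019. arXiv:1709.04956.

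[9] R. Talak and E. Modiano. Age-delay tradeoffs in queueing systems. *IEEE Transactions on Information Theory*, 2021. arXiv:1911.05601.

[10] U. Faigle and W. M. Nawijn. Note on scheduling intervals on-line. *Discrete Applied Mathematics*, 58:13–17, 1995.

[11] M. Rao, Y. Chen, B. C. Vemuri and F. Wang. Cumulative residual entropy: A new measure of information. *IEEE Transactions on Information Theory*, 50(6):1220–1228, 2004.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*, Chapter 4. Cambridge University Press, 2017.

[13] W. J. Hall and J. A. Wellner. Mean residual life. In *Statistics and Related Topics*, North-Holland, 1981.

[14] M. Asadi and Y. Zohrevand. On the dynamic cumulative residual entropy. *Journal of Statistical Planning and Inference*, 137:1931–1941, 2007.

## Appendix A: Proofs

The function $\Psi$ in (3) is convex and nondecreasing, with $\Psi(0)=0$. We first record two consequences. The two mean residual life identities used for part a) are known [13, 14], and we include their derivations.

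**Lemma 1.** *With the notation of Section 3.2:*

*a) $E[Z^2]\le\mu^2+\mu\mathcal E$.*

*b) $E[(\theta\mu-Z)^+]\le\theta^2\mathcal E$ for $0\le\theta\le1$.*

**Proof.** a) Put $J(z)=\int_z^\infty e^{-\Psi(x)}dx$ and $R=e^{\Psi}J$. Convexity gives $\Psi(z+x)\ge\Psi(z)+\Psi(x)$, so $0\le R\le R(0)=\mu$. The density of $Z$ is $\Psi'e^{-\Psi}$. By Fubini's theorem,
$$E[R(Z)]=\int_0^\infty\Psi'(z)J(z)\,dz=\mathcal E .$$
Almost everywhere $R'=\Psi'R-1$, and hence $(e^{-\Psi}R^2)'=\Psi'e^{-\Psi}R^2-2J$. Integrating over $[0,\infty)$ and using $2\int_0^\infty J=E[Z^2]$ gives
$$E[Z^2]-\mu^2=E[R(Z)^2]\le\mu E[R(Z)]=\mu\mathcal E .$$

b) Since $1-e^{-\Psi}\le\Psi$ and $\Psi(\theta z)\le\theta\Psi(z)$,
$$E[(\theta\mu-Z)^+]=\int_0^{\theta\mu}\big(1-e^{-\Psi(z)}\big)dz\le\theta\int_0^\mu\Psi(\theta z)\,dz\le\theta^2\int_0^\mu\Psi(z)\,dz .$$
Both $e^{-\Psi(z)}$ and $1_{\{z<\mu\}}$ integrate to $\mu$ over $[0,\infty)$. Therefore
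$$\mathcal E-\int_0^\mu\Psi(z)\,dz=\int_0^\infty\big(\Psi(z)-\Psi(\mu)\big)\big(e^{-\Psi(z)}-1_{\{z<\mu\}}\big)dz\ge0,$$
because the two factors have the same sign. $\blacksquare$

**Proof of Theorem 1.** By (8), $q\mu=I(c)=m/k$. Put $\theta=\tau/\mu$. Substituting Lemma 1a) into (7) gives
$$\bar a-m\le\frac{\frac12q\mu(\mu-\mathcal E)+\theta\mu w}{\mu+w}
=\frac m{2k}+\frac{\mu}{2(\mu+w)}\Big((2\theta-q)w-q\mathcal E\Big).$$
It remains to show that
$$(2\theta-q)\,w\le q\,\mathcal E. \tag{12}$$
For $k=1$ this holds because $w=0$.

Let $k\ge2$. Convexity of $\Phi$ gives $S(x)\ge q^{x/c}$ on $[0,c]$. By (8) and Jensen's inequality,
$$(k-1)q\mu=m-I(c)=\int_0^cS(x)\,dx\ge c\sqrt q=(k-1)\tau\sqrt q .$$
Hence $\theta\le\sqrt q\le1$. Lemma 1b) now gives $w\le\theta^2\mathcal E\le q\mathcal E$. Also $2\theta-q\le2\sqrt q-q\le1$. Since $w\ge0$, (12) follows. $\blacksquare$

**Proof of Theorem 2.** Here $\Phi(x)=\lambda(x-1)^+$, so $X-1$ is exponential with rate $\lambda$ and $\bar a_\infty=1+1/\lambda$.

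Any $k$-channel system makes at most $kH$ deliveries by time $H$, and $G(t)\ge1$ for $t\ge1$. The deliveries split $[1,H]$ into at most $kH+1$ intervals. On each of them the age starts at one or more and grows at unit rate. By the Cauchy–Schwarz inequality,
$$\int_0^HG(t)\,dt\ge(H-1)+\frac{(H-1)^2}{2(kH+1)} .$$
Thus $\bar a\ge1+1/(2k)$. Letting $\lambda\to\infty$ gives the lower bound on the supremum, and Theorem 1 gives the upper bound. $\blacksquare$

**Proof of Theorem 3.** Under DLP a cycle ends with a delivery, and its length is distributed as $X$. Let $Y$ be the transfer time of the winner, which is the age at the end of the cycle.

A packet added at time $a$ with transfer time $y$ wins with probability $S(a+y)$. By the Mecke formula, $P(Y\in dy)=I(y)\Lambda(dy)$. Since $M'=\Lambda M-1$, for almost every $y$ we have
$$P(Y>y)=\int_y^\infty S(x)\big(\Lambda(x)-\Lambda(y)\big)dx=S(y)-\Lambda(y)I(y)=-S(y)M'(y).$$
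In particular, $M$ is nonincreasing. The age at the start of a cycle is independent of the length of that cycle. The ergodic theorem therefore gives
$$P(G_*>x)=\frac1m\int_0^\infty S(t)\,P(Y>x-t)\,dt .$$
Splitting the integral at $t=x$ yields (10).

To prove (11), fix $x$ and define a measure $\omega$ on $[x/2,x]$ as follows. Take the image of
$$\frac1m\,S(\min\{y,x-y\})\,\big(-M'(y)\big)\,dy,\qquad 0\le y\le x,$$
under the map $y\mapsto\max\{y,x-y\}$, and add an atom of mass $M(x)/m$ at $x$. By (10), $P(G_*>x)=\int S\,d\omega$. Since $S\le1$ and $M(0)=m$, the total mass of $\omega$ is at most one.

For $x/2\le z<x$, put $a=x-z$. As $S$ is nonincreasing,
$$\omega([0,z])\le\frac{S(a)\big(M(a)-M(z)\big)}m\le\frac{I(a)-I(z)}m=\frac1m\int_a^zS(y)\,dy\le\frac{z-a}z=2-\frac xz .$$
The last inequality holds because the average of $S$ over $[a,z]$ is at most its average over $[0,z]$, which is at most $m/z$. The right side equals $P(x/(1+U)\le z)$. Thus $\omega([0,z])\le P(x/(1+U)\le z)$ for every $z$, and
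$$P(G_*>x)=E\big[\omega([0,X))\big]\le P\Big(\frac x{1+U}<X\Big).$$
This is (11).

For the last claim, take $T_n\equiv1$. By the counting in the proof of Theorem 2, any single-channel system has age at most $x$ for a long-run fraction of time at most $(x-1)^+$. Hence a valid multiplier satisfies $P(VX\le x)\le(x-1)^+$. As $\lambda\to\infty$, $X\to1$ in probability, so $P(V<x)\le(x-1)^+$ for all $x$. Thus $V$ is stochastically at least $1+U$. $\blacksquare$

**Proof of Theorem 4.** a) Let $e_1<e_2<\cdots$ be the delivery times of DLP, and put $e_{-1}=e_0=0$. Consider $t\in[e_j,e_{j+1})$. No packet generated after $e_j$ finishes before $e_{j+1}$, so $G_\infty(t)\ge t-e_j$. For $j\ge1$, the packet delivered at $e_j$ was generated no earlier than $e_{j-1}$, so $G(t)\le t-e_{j-1}$. This also holds for $j=0$.

Let $\ell_j$ be the length of $[e_j,e_{j+1})\cap[0,H]$, with $\ell_{-1}=0$. Then
$$\int_0^HG(t)\,dt\le\sum_{j\ge0}\Big(\frac{\ell_j^2}2+\ell_{j-1}\ell_j\Big)\le\frac32\sum_{j\ge0}\ell_j^2\le3\int_0^HG_\infty(t)\,dt .$$

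b) *Number of channels.* Give each packet in transfer a label $(\alpha,L)$. A packet that receives its own deadline $a+(1+\varepsilon)T$ gets the label $(a,T)$. Otherwise it inherits the label together with the deadline. In both cases the deadline is $d=\alpha+(1+\varepsilon)L$, and $\alpha$ is no later than the arrival of the packet.

List the packets in transfer in order of arrival as $1,\dots,n$. We claim that
$$d_i-d_{i-1}>\varepsilon L_i\quad\text{and}\quad\alpha_i-\alpha_{i-1}>\varepsilon L_i\qquad(2\le i\le n). \tag{13}$$
Removing a packet preserves (13). In step 2 the deadlines are increasing, so the surviving packets are the first $j$, for some $j\ge0$. If the new packet inherits a deadline, it takes the label of packet $j+1$, and (13) is preserved. If it receives its own deadline and $j\ge1$, then $d_j<b$, which gives the first inequality. Since step 1 did not apply, packet $j$ arrived before $a-\varepsilon T$, which gives the second. This proves (13).

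At any time $t$ with $n\ge2$ packets in transfer, we have $\alpha_n\le t\le d_1$. Hence, for $2\le i\le n$,
$$(1+\varepsilon)L_i=d_i-\alpha_i\ge(d_i-d_1)+(\alpha_n-\alpha_i)>\varepsilon\sum_{j=2}^nL_j .$$
Summing over $i$ gives $n-1<(1+\varepsilon)/\varepsilon=k$. So $n\le k$.

*Freshness.* Consider a packet with arrival time $a$ and transfer time $T$. Once its arrival has been handled, some packet in transfer has arrival time at least $a-\varepsilon T$ and deadline at most $a+(1+\varepsilon)T$. Whenever such a packet is dropped, it is replaced by a later arrival with no larger deadline. Only finitely many packets arrive before that deadline, and a packet that is not dropped meets its deadline. So some packet generated at or after $a-\varepsilon T$ is delivered by time $a+(1+\varepsilon)T$.

Put $\kappa=1+2\varepsilon=(k+1)/(k-1)$, and suppose that $G_\infty(t)\le x$. If $t>x$, some packet satisfies $t-x\le a$ and $a+T\le t$, so $T\le x$. By the previous paragraph, $G(t+\varepsilon x)\le\kappa x$. If $t\le x$, the same bound holds because $G(t+\varepsilon x)\le t+\varepsilon x$.

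Consequently, $G(t)>\kappa x$ implies $t>\varepsilon x$ and $G_\infty(t-\varepsilon x)>x$. Writing $|\cdot|$ for Lebesgue measure, we obtain
$$\big|\{t\in[0,H]:G(t)>\kappa x\}\big|\le\big|\{t\in[0,H]:G_\infty(t)>x\}\big|\qquad\text{for all }x\ge0 .$$
Thus, at a uniformly chosen time in $[0,H]$, $G$ is stochastically smaller than $\kappa G_\infty$. This gives the claim for every nondecreasing $p$. $\blacksquare$
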